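# Variance Alignment Filters: A Complete Class of Per-Sample Selection Rules for Linear Contrastive Learning under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Image-text corpora are usually curated by filters that judge each pair separately, often with a large neural network. Wang et al. (2024a) found that a quadratic score, the Variance Alignment Score (VAS), is hard to beat. We explain this in their linear model, which has Gaussian noise and low-dimensional sub-Gaussian latent vectors.

For **every** measurable filter that keeps a fixed fraction of the data, we construct a filter that thresholds a quadratic function of the pair and keeps at least as large a fraction. For $N$ kept pairs in dimension $d=O(N)$, the first two sample moments of the two datasets can be coupled so that their distance in operator norm is a vanishing fraction of the sampling error as $d\to\infty$. The proof rests on a transport lemma: outside a few directions, filtered data is Gaussian up to a perturbation of small covariance.

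For a bounded number of gradient steps on a smooth softmax CLIP loss, the same lemma reduces every filter to one that reads a dimension-free number of linear features. For Gaussian latent vectors, we also find the asymptotically optimal filter for a binary zero-shot task, assuming a spectral gap when the learner is rank constrained. It is vision-only VAS minus a penalty for image-text mismatch.

## 1. Introduction

The choice of pretraining data has a large effect on visual-language models (Gadre et al., 2023). The standard tool is a *filter*, which scores each image-text pair and keeps the pairs above a threshold. Much effort goes into better filters, including networks trained only for this purpose (Fang et al., 2023).

Wang et al. (2024a) obtained strong results with a simple score: the inner product of a target covariance with the outer product of a sample's embeddings. Their analysis reduces the test loss to a covariance term and a noise term of order about $\sqrt{d/N}$. This leaves the main question open. **Can a more expressive filter do better?**

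Matching population covariances does not settle the question. When $d$ is comparable to $N$, the noise term is as large as the signal. When $d\ll N$, it is what separates one consistent method from another. An arbitrary filter reads every coordinate, including the noise, and can make the coordinates dependent in complicated ways.

We show that this freedom gives no advantage to a learner that depends stably on the sample mean and covariance. A *VAS filter* will mean a threshold on an arbitrary quadratic function of the pair. Our results are as follows.

- **VAS filters match all filters (Theorem 5.4).** In the linear model with Gaussian noise, latent dimension at most $d^{1/4}$ and $d=O(N)$, every filter of fixed rate is matched by a VAS filter to accuracy $o(\sqrt{d/N})$. The VAS filter needs a strictly smaller pool, unless the original was already a VAS filter. A weaker statement holds for nonlinear pools with a Poincaré inequality (Proposition 5.6).
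- **Few features suffice, also for the softmax loss (Theorem 5.5).** Under Gaussian noise, a filter of rate $p$ can be replaced by one that reads the latent subspace and $\log(1/p)/\delta$ further directions. For large $N$, the normalized data matrix changes by $O(\sqrt\delta)$ in operator norm.
- **The optimal filter (Theorem 6.1).** For Gaussian latent vectors and a binary zero-shot task, we optimize over all filters, assuming a spectral gap if the learner is rank constrained. The best image-only filter strictly beats the best text-only filter, although the model is symmetric and the teacher is perfect.

All results concern per-sample filters that are fixed before the pool is drawn. They do not cover rules that choose samples jointly, such as the dynamic variant VAS-D.

## 2. Related Works

**Data selection for contrastive learning.** The linear model and its closed-form learner follow Nakada et al. (2023). Wang et al. (2024a,b) and Joshi et al. (2024) use such models to motivate selection by covariances. Pareek et al. (2025) prove that thresholding a teacher's similarity score improves the error rate on mismatched data. These works analyze particular rules. We compare against every per-sample rule, at a resolution finer than the sampling error.

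**Selection in high dimensions.** The high-dimensional analyses of Sorscher et al. (2022) and Kolossov et al. (2024) treat rules that see the input through a linear predictor. Theorem 5.5 shows that, for stable learners in our model, a bounded number of linear features loses little. Rezaei et al. (2025) justify covariance matching in regression when the whitened data has independent coordinates. Filtering generally destroys that independence.

**Optimal design.** Quadratic thresholds are classical optimizers of *population* information matrices (Wynn, 1982; Pronzato & Wang, 2021). Lemma 5.1 is of this type and is an instance of the generalized Neyman–Pearson lemma (Dantzig & Wald, 1951). The new step is the passage to the law of the sample matrix.

**Universality and transport.** Concentration of quadratic forms gives universal spectra and resolvents (Bai & Zhou, 2008; Louart & Couillet, 2018), and related conditions control extreme eigenvalues (Chafaï & Tikhomirov, 2018). Proposition 5.6 uses these standard methods. Lemma 5.3 gives more for filtered Gaussian noise: it couples the entire matrix, and so controls all Lipschitz statistics at once.

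The proof of Lemma 5.2 uses the coordinatewise coupling of Talagrand (1996) and the transport proof of the Prékopa–Leindler inequality. Its entropy increment is in the spirit of Raghavendra & Tan (2012) and Impagliazzo et al. (2014). We combine these with a minimax argument over the order and directions of transport.

## 3. Problem Setup

The pool is a stream of independent image-text pairs $w=(x,y)\in\mathbb R^d\times\mathbb R^d$ with law $\mu$. We write $\|\cdot\|$ for the Euclidean or operator norm and $P_F$ for the orthogonal projection onto $F$.

**Filters.** A filter is a measurable function $\pi:\mathbb R^{2d}\to[0,1]$, the probability of keeping a pair. Its *rate* is $p=\mathbb E_\mu\pi>0$. Kept pairs have law $\mu_\pi=\pi\mu/p$, with expectation $\mathbb E_\pi$. We read the stream until $N$ pairs are kept, which takes $N/p$ pairs on average.

The filter may depend on the true model and on the test tasks. A rule that uses per-sample side information, such as the true latent vectors, is covered by taking its conditional acceptance probability given $w$.

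**Dataset and model.** Let $W_\pi$ be the $N\times2d$ matrix of kept pairs. Put $\tilde w=(1,w)$ and

$$\hat\Sigma_\pi=\frac1N\sum_{i=1}^N\tilde w_i\tilde w_i^\top,\qquad \Sigma_\pi=\mathbb E_\pi\tilde w\tilde w^\top .$$

Thus $\hat\Sigma_\pi$ records the first two sample moments. Let $\hat\Gamma_\pi$ be the centered sample cross-covariance of $x$ and $y$, and let $\Gamma_\pi$ be its population version.

With embedding dimension $k$, the regularized linear contrastive loss learns a similarity proportional to $x^\top\mathrm{SVD}_k(\hat\Gamma_\pi)\,y$ (Wang et al., 2024a, Lemma A.1). Here $\mathrm{SVD}_k$ keeps the top $k$ singular components.

## 4. Data Filtering Strategy

### 4.1 Variance Alignment Filters

For a symmetric matrix $A$, define

$$\mathrm{VAS}_A(w)=\langle A,\tilde w\tilde w^\top\rangle .$$

A **VAS filter** is a filter of the form $\mathbf 1\{\mathrm{VAS}_A>0\}$. The threshold is absorbed in the corner entry of $A$.

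With a linear teacher, this family contains the image, text and image×text scores of Wang et al. (2024a), as well as the unnormalized CLIP score. It is larger than their family, since $A$ may be indefinite and may include linear terms.

### 4.2 Main Strategy

The following population-level procedure converts any filter into a VAS filter. It does not depend on $N$, the learner or the task.

> **Algorithm 1: Conversion of a filter $\pi$**
>
> **Step 1:** Compute the moment matrix $\Sigma_\pi$.
>
> **Step 2:** Minimize the convex function $\mathbb E_\mu[(\mathrm{VAS}_A)_+]$ subject to $\langle A,\Sigma_\pi\rangle=1$.
>
> **Step 3:** Return $\pi^{\rm VAS}=\mathbf 1\{\mathrm{VAS}_A>0\}$.

## 5. Theoretical Interpretation

### 5.1 Theoretical Setup

**Training data.** Unless stated otherwise,

$$x=G_vz^v+\xi^v,\qquad y=G_lz^l+\xi^l. \tag{1}$$

The matrices $G_v,G_l\in\mathbb R^{d\times r}$ have orthonormal columns. The noise $(\xi^v,\xi^l)$ is standard Gaussian and independent of $z=(z^v,z^l)$. The law of $z$ is arbitrary subject to

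$$\mathbb E\exp(\langle z,e\rangle^2/K^2)\le2\quad\text{for all unit vectors }e.$$

In particular, the pool may contain clusters and mismatched pairs.

Let $F_0=\mathrm{range}(G_v)\times\mathrm{range}(G_l)$. For every subspace $F\supseteq F_0$, the vector $P_{F^\perp}w$ is standard Gaussian on $F^\perp$ and independent of $P_Fw$ under $\mu$.

**Goal and metric.** We compare two filters by coupling their datasets. If $\mathbb E\|\hat\Sigma_\pi-\hat\Sigma_{\pi'}\|\le\Delta$ under some coupling, then every test metric that is $1$-Lipschitz in $\hat\Sigma$ has the same expectation under both filters, up to $\Delta$. Constants $c,C>0$ depend only on $K$ unless stated otherwise.

### 5.2 Generalization Guarantees

Complete proofs are in Appendix A. **We first match the population moments.**

**Lemma 5.1 (Moment matching).** *Let $\mu$ be any law with a density and finite second moments. Then Algorithm 1 has a solution, and $\Sigma_{\pi^{\rm VAS}}=\Sigma_\pi$. The rate of $\pi^{\rm VAS}$ is at least that of $\pi$, with equality if and only if $\pi$ is almost surely equal to a VAS filter.*

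**Next we show that a filter can substantially change only a few directions of the noise.**

**Lemma 5.2 (Structure of filtered data).** *Let $\pi$ have rate $p$ and let $\delta>0$. There is a subspace $F\supseteq F_0$ with*

$$\dim F\le 2r+\log(1/p)/\delta$$

*such that $w\sim\mu_\pi$ can be written as $w=P_Fw+g+v$. Here $g$ is standard Gaussian on $F^\perp$ and independent of $P_Fw$, and*

$$\mathbb E\,vv^\top\preceq5\delta I,\qquad \mathbb E\,e^{\|v\|^2/8}\le p^{-1/2}.$$

*Proof sketch.* ❶ The filter introduces at most $\log(1/p)$ of relative entropy. We enlarge $F$ until every extension gains at most $\delta$ per dimension. ❷ For $B\succeq0$, we transport the remaining coordinates along the eigenvectors of $B$, in decreasing order of eigenvalue. This gives $\mathbb E\,v^\top Bv\le4\delta\operatorname{Tr}B$. ❸ By the minimax theorem, a mixture of these couplings works for all $B$ at once. ∎

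**Lemma 5.3 (Gaussian equivalence).** *Let $\pi$ have rate $p$, and suppose that*

$$r\le d^{1/4},\qquad d\le KN,\qquad \varepsilon:=d^{-1/8}\log(ed/p)\le c. \tag{2}$$

*Let $\hat\Sigma^{\rm G}$ be the sample moment matrix of $N$ independent Gaussian vectors with the mean and covariance of $\mu_\pi$. There is a coupling with*

$$\mathbb E\|\hat\Sigma_\pi-\hat\Sigma^{\rm G}\|\le C\varepsilon\sqrt{d/N}.$$

**These lemmas give the main result.**

**Theorem 5.4 (Main).** *Assume (1) and (2). For every filter $\pi$ of rate $p$, the filter $\pi^{\rm VAS}$ has rate at least $p$, and strictly larger rate unless $\pi$ is almost surely a VAS filter. The two datasets can be coupled so that*

$$\mathbb E\|\hat\Sigma_\pi-\hat\Sigma_{\pi^{\rm VAS}}\|\le C\varepsilon\sqrt{d/N},$$

*whereas the sampling error satisfies*

$$\big(\mathbb E\|\hat\Sigma_\pi-\Sigma_\pi\|^2\big)^{1/2}\ge\sqrt{d/N}.$$

For fixed $p$, we have $\varepsilon\to0$ as $d\to\infty$, uniformly over filters. We have not optimized the exponent $1/8$. The VAS filter therefore reproduces the sampling noise of $\pi$ as well as its moments.

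To apply this to the contrastive learner, fix $p$ and suppose that the gap between the $k$-th and $(k+1)$-th singular values of $\hat\Gamma_\pi$ stays bounded below. By Wedin's theorem, the two learned similarity matrices differ by $O_P(\varepsilon\sqrt{d/N})$ in operator norm. This one bound covers all downstream tasks. No gap is needed when $k=d$.

**We now turn to the softmax loss.** It depends on more than two moments, so Theorem 5.4 does not apply. For encoders $H=(H_v,H_l)$ with $H_v,H_l\in\mathbb R^{d\times k}$, let

$$\mathcal L(H)=\frac1N\sum_i\Big[\log\sum_je^{s_{ij}}+\log\sum_je^{s_{ji}}-2s_{ii}\Big],\qquad s_{ij}=s(H_v^\top x_i,H_l^\top y_j).$$

Assume that $s$ and its first two derivatives are bounded. An example is a smoothly normalized cosine similarity at a fixed temperature.

**Theorem 5.5 (Few features suffice).** *Assume (1). Let $\pi$ have rate $p$, let $F$ be the subspace from Lemma 5.2, and put $\pi_F=\mathbb E_\mu[\pi\mid P_Fw]$. Then $\pi_F$ has rate $p$. For all $N$ and $d$, there is a coupling with*

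$$\frac1N\,\mathbb E\|W_\pi-W_{\pi_F}\|^2\le5\delta+\frac{C\log(e/p)}{\sqrt N}.$$

*Suppose also that $d\le KN$. Run $T$ steps of gradient descent on $\mathcal L$ for each dataset, from the same deterministic $H_0$. The resulting encoders satisfy*

$$\mathbb E\|H_T-H_T'\|_{\rm F}\le C'\big(\sqrt\delta+N^{-1/4}\big),$$

*where $C'$ depends only on $K$, $p$, $s$, $T$, the step size and $\|H_0\|_{\rm F}$.*

The order $1/\delta$ for the number of features is necessary for the first bound; see Appendix A.4.

**Finally, a weaker form of Theorem 5.4 holds beyond the linear model.** Let $\Gamma^\circ_\pi=N^{-1}\sum_ix_iy_i^\top$. For an odd Lipschitz function $\psi$, such as soft thresholding, let $\psi(\Gamma^\circ_\pi)$ be the matrix obtained by applying $\psi$ to the singular values.

**Proposition 5.6 (Nonlinear pools).** *Replace (1) by the assumption that $\mu$ has a density, has mean zero, and satisfies $\operatorname{Var}_\mu f\le K\,\mathbb E_\mu\|\nabla f\|^2$ for all smooth $f$. Fix $p$ and $\psi$, and let $N\to\infty$ with $d\le KN$. For any filters $\pi$ of rate at least $p$ and any deterministic unit vectors $a,b$,*

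$$a^\top\psi(\Gamma^\circ_\pi)\,b-a^\top\psi(\Gamma^\circ_{\pi^{\rm VAS}})\,b\longrightarrow0\quad\text{in probability.}$$

This covers centered pools with a density that are generated from a Gaussian vector by a network with bounded Lipschitz constant.

## 6. Results and Discussions

We now identify the best filter. The comparison is analytic, and we report no experiments.

### 6.1 Setup

Fix $r$ and $p\in(0,1)$. Let the pairs $(z_j^v,z_j^l)$, $j\le r$, be independent centered Gaussian vectors with fixed laws. Within each pair, the variances are equal and the covariance is positive.

Let $c_j,t_j$ be the $j$-th columns of $G_v,G_l$, and put $\lambda_j=\operatorname{Var}_\mu\langle x,c_j\rangle$. The perfect teacher embeddings

$$X_j=\langle x,c_j\rangle/\sqrt{\lambda_j},\qquad Y_j=\langle y,t_j\rangle/\sqrt{\lambda_j}$$

are standard Gaussian with some correlation $\rho_j\in(0,1)$.

Task $j$ has prompts $\pm t_j$ and test images $\pm c_j+\xi$, with $\xi$ standard Gaussian. The zero-shot classifier has normal vector $\beta_j=\mathrm{SVD}_k(\hat\Gamma_\pi)t_j$. Its accuracy is $\Phi(\cos\angle(\beta_j,c_j))$, where $\Phi$ is the normal distribution function. We measure it by the *efficiency*

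$$\mathrm{eff}_j(\pi)=\frac{d}{\lambda_jN}\cot^2\angle(\beta_j,c_j),$$

set to zero if $\beta_j=0$. For acute angles, accuracy increases with efficiency. The optimal filters below give acute angles with probability tending to one.

We let $d\to\infty$ in either of two regimes. Filters may vary with $d$.

- **(I)** There is no rank constraint, so $k=d$, and $d\le KN$.
- **(II)** We have $k=r$ and $d/N\to0$. We consider filters for which the singular value gap $\sigma_r(\Gamma_\pi)-\sigma_{r+1}(\Gamma_\pi)$ stays bounded below.

For a random variable $Q$ under $\mu$, let $\mathrm{Top}_p(Q)$ be the mean of its upper $p$-fraction. Put $m_p=\mathrm{Top}_p(X_1^2)$, so that $1<m_p<1/p$.

### 6.2 The Optimal Filter

**Theorem 6.1.** *In either regime, the following statements hold for filters of rate at least $p$.*

*(a) For every filter $\pi$ that depends only on the image, there are weights $a_j\ge0$ such that the rate-$p$ filter $\pi'$ with score $\sum_ja_jX_j^2$ satisfies*

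$$\mathrm{eff}_j(\pi')\ge\mathrm{eff}_j(\pi)-o_P(1)\quad\text{for all }j\le r.$$

*(b) Fix one task and drop its index. In each row of the table, every filter in the class has efficiency at most the stated value plus $o_P(1)$. Keeping the upper $p$-fraction of the stated score attains that value in the limit.*

| Class of filters | Optimal score | Efficiency |
|---|---|---|
| Constant | Random | $\rho^2$ |
| Text only | $Y^2$ | $\kappa_{\rm text}=\rho^2m_p$ |
| Image only | $X^2$ | $\kappa_{\rm image}=\dfrac{\rho^2m_p^2}{\rho^2m_p+1-\rho^2}$ |
| All | $X^2-(X-\gamma_*Y)^2$ | $\kappa_*=\displaystyle\max_{0\le\gamma\le1/\rho}\mathrm{Top}_p\big(X^2-(X-\gamma Y)^2\big)$ |

*Here $\gamma_*$ is a maximizer. Moreover,*

$$\rho^2<\kappa_{\rm text}<\kappa_{\rm image}<\kappa_*\le m_p<\kappa_{\rm image}+\frac{1-\rho^2}{\rho^2}.$$

**Image versus text.** Part (a) concerns the original vision-only VAS, with a diagonal prior. Wang et al. (2024a) suggested that its advantage over text scores may reflect less accurate text embeddings. Part (b) shows that an advantage exists even with a perfect teacher.

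The reason is that the classifier is a sum of training images weighted by their captions. Selecting a large caption coordinate multiplies both the signal and the noise of an image. Selecting a large image coordinate increases its signal relative to its noise.

**Informativeness and quality.** The optimal score rewards $X^2$ and penalizes disagreement with the caption. This parallels the empirical practice of combining VAS with the CLIP score. As $p\to0$ we have $m_p\to\infty$, so $\kappa_{\rm image}/\kappa_*\to1$.

**Filtering versus keeping everything.** Training on all $N/p$ pairs corresponds to efficiency $\rho^2/p$, which exceeds $\kappa_{\rm text}$. An image-only filter can do better. For $p=0.3$ and $\rho=1/2$, the values for text only, the whole pool and image only are approximately $0.65$, $0.83$ and $1.2$.

## 7. Conclusion

In the high-dimensional linear model with Gaussian noise, every per-sample filter of fixed rate is matched by a VAS filter, for learners that depend stably on two sample moments. Designing a filter in this setting thus amounts to choosing one matrix. For the softmax loss we have shown that few linear features suffice over a bounded training horizon. We have not shown that quadratic scores suffice for that loss.

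## A. Detailed Proofs

### A.1 Proof of Lemma 5.1

Let $\mathcal Q$ be the space of polynomials of degree at most two with mean zero under $\mu_\pi$. The feasible scores in Algorithm 1 are exactly $1+Q_0$ with $Q_0\in\mathcal Q$.

A nonzero polynomial vanishes only on a null set. Hence every nonzero $Q_0\in\mathcal Q$ is positive with positive probability under $\mu_\pi$, and so also under $\mu$. By compactness of the unit sphere of $\mathcal Q$, the objective $\mathbb E_\mu(1+Q_0)_+\ge\mathbb E_\mu(Q_0)_+$ tends to infinity with $Q_0$. A minimizing score $Q$ therefore exists.

Put $\pi'=\mathbf 1\{Q>0\}$ and let $p'$ be its rate. Since $Q\ne0$ almost surely, the objective is differentiable at $Q$ by dominated convergence. Thus

$$\mathbb E_\mu[\pi'Q_0]=0\quad\text{for all }Q_0\in\mathcal Q. \tag{3}$$

Taking $Q_0=Q-1$ gives

$$p'=\mathbb E_\mu[\pi'Q]=\mathbb E_\mu Q_+\ge\mathbb E_\mu[\pi Q]=p.$$

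In particular $p'>0$, so (3) says that $\Sigma_{\pi'}=\Sigma_\pi$. Since $(\pi'-\pi)Q\ge0$, equality of the rates forces $\pi=\pi'$ almost surely.

Conversely, suppose that $\pi=\mathbf 1\{Q_1>0\}$ with $Q_1$ quadratic. Then

$$p'\,\mathbb E_\pi Q_1=\mathbb E_\mu[\pi'Q_1]\le\mathbb E_\mu(Q_1)_+=p\,\mathbb E_\pi Q_1.$$

As $\mathbb E_\pi Q_1>0$, we get $p'=p$. ∎

### A.2 Proof of Lemma 5.2

**A one-dimensional inequality.** Let $\varphi$ be the standard normal density and let $h\varphi$ be a probability density. Let $S$ be the increasing map that sends $\varphi$ to $h\varphi$. For $g\sim\mathcal N(0,1)$, we claim that

$$\mathbb E\big[e^{(S(g)-g)^2/8}\,h(S(g))^{-1/2}\big]\le1. \tag{4}$$

Differentiating the identity between the distribution functions gives $h(S)\varphi(S)S'=\varphi$ almost everywhere. The map $R(g)=(g+S(g))/2$ is increasing, so $\int\varphi(R)R'\le1$. Also,

$$R'\ge\sqrt{S'},\qquad \varphi(R)=\sqrt{\varphi(g)\varphi(S)}\;e^{(S-g)^2/8}.$$

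Combining these facts proves (4).

**Choice of the subspace.** Put $f=\pi/p$. For $F\supseteq F_0$, let

$$f_F=\mathbb E_\mu[f\mid P_Fw],\qquad \mathcal H(F)=\mathbb E_\pi\log f_F.$$

This is the relative entropy of the marginal on $F$, and $0\le\mathcal H(F)\le\log(1/p)$.

Start with $F=F_0$. Whenever some $F'\supseteq F$ violates

$$\mathcal H(F')-\mathcal H(F)\le\delta(\dim F'-\dim F), \tag{5}$$

replace $F$ by $F'$. The process stops after adding at most $\log(1/p)/\delta$ dimensions. The final $F$ satisfies (5) for all $F'\supseteq F$. If $F^\perp=\{0\}$, we take $g=v=0$ and are done.

**One coupling for each basis.** Fix an ordered orthonormal basis $e_1,\dots,e_m$ of $F^\perp$. Put $E_j=F+\mathrm{span}(e_1,\dots,e_j)$, with $E_0=F$. Under $\mu_\pi$, the conditional law of $\langle w,e_j\rangle$ given $P_{E_{j-1}}w$ has density $h_j=f_{E_j}/f_{E_{j-1}}$ with respect to $\mathcal N(0,1)$.

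Draw $P_Fw$ from its marginal under $\mu_\pi$. Independently, draw i.i.d. standard Gaussians $g_1,\dots,g_m$. Successively set $\langle w,e_j\rangle=S_j(g_j)$, where $S_j$ is the increasing map to the conditional law. Then $w\sim\mu_\pi$. Put

$$g=\sum_jg_je_j,\qquad v_j=S_j(g_j)-g_j,\qquad v=\sum_jv_je_j.$$

Apply (4) conditionally, from the last coordinate to the first. Since $\prod_jh_j=f/f_F$,

$$\mathbb E\big[e^{\|v\|^2/8}(f/f_F)^{-1/2}\,\big|\,P_Fw\big]\le1.$$

Using $f\le1/p$, we obtain

$$\mathbb E\,e^{\|v\|^2/8}\le p^{-1/2}\,\mathbb E_\pi f_F^{-1/2}=p^{-1/2}\,\mathbb E_\mu f_F^{1/2}\le p^{-1/2}. \tag{6}$$

Jensen's inequality applied to (4) gives $\mathbb Ev_j^2\le4(\mathcal H(E_j)-\mathcal H(E_{j-1}))$. By (5),

$$\sum_{i\le j}\mathbb Ev_i^2\le4\delta j\quad\text{for every }j. \tag{7}$$

**Mixing the couplings.** Let $B\succeq0$ act on $F^\perp$ and have trace one. Let its eigenvalues be $b_1\ge\dots\ge b_m$, and put $b_{m+1}=0$. For the coupling built from its ordered eigenbasis, (7) gives

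$$\mathbb E\,v^\top Bv=\sum_j(b_j-b_{j+1})\sum_{i\le j}\mathbb Ev_i^2\le4\delta.$$

Let $\mathcal K$ be the closed convex hull of the matrices $\mathbb E\,vv^\top$ over all ordered bases. It is compact by (6). The minimax theorem gives

$$\min_{\Omega\in\mathcal K}\|\Omega\|=\max_B\min_{\Omega\in\mathcal K}\operatorname{Tr}(B\Omega)\le4\delta.$$

Hence some finite mixture of the couplings has $\mathbb E\,vv^\top\preceq5\delta I$. All components have the same law of $w$ and the same joint law of $(P_Fw,g)$, and all satisfy (6). The mixture inherits these properties. ∎

### A.3 Proofs of Lemma 5.3 and Theorem 5.4

Put $\Lambda=\log(ed/p)$, $\eta=\sqrt{d/N}$ and $\delta=d^{-1/4}$. By (2), $\Lambda\le cd^{1/8}$ and $\eta\le\sqrt K$.

Apply Lemma 5.2 and write $\tilde w=u+v$. Here $u=(1,\zeta+g)$, $\zeta=P_Fw$, and $v$ is padded with a zero first coordinate. For $c$ small enough,

$$q:=1+\dim F\le4\Lambda d^{1/4}\le N.$$

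Let $(u',v')$ be jointly Gaussian with the same mean and covariance as $(u,v)$. Then $u'+v'$ is Gaussian with the mean and covariance of $\tilde w$. Also $u'=(1,\zeta'+g')$, where $\zeta'\in F$ and $g'$ is standard Gaussian on $F^\perp$. These two vectors are uncorrelated, hence independent.

For a random vector $a$, let $\hat S(a)=N^{-1}\sum_ia_ia_i^\top-\mathbb E\,aa^\top$, formed from $N$ independent copies. We compare consecutive terms in the chain

$$\hat S(u+v),\qquad \hat S(u),\qquad \hat S(u'),\qquad \hat S(u'+v'). \tag{8}$$

**Moment bounds.** For every unit vector $e$,

$$\big\|\,\|v\|\,\big\|_{L^8}+\|\langle u,e\rangle\|_{L^4}+\big\|(\|u\|-C\sqrt d)_+\big\|_{L^8}\le C\sqrt\Lambda. \tag{9}$$

The first term is controlled by (6). For the others, sub-Gaussianity gives

$$\mu(|\langle w,e\rangle|>Cs)\le2e^{-s^2},\qquad \mu\big(\|w\|>C(\sqrt d+s)\big)\le e^{-s^2}.$$

Under $\mu_\pi$ these probabilities grow by at most $1/p$, and $\log(1/p)\le\Lambda\le d$. The same tail bounds hold for $g$. This proves (9).

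The bounds (9) also hold for $(u',v')$. This follows from equality of second moments, equivalence of Gaussian moments, and Gaussian concentration of the norm.

**The outer comparisons.** Put $a=u+v/2$, so that

$$(u+v)(u+v)^\top-uu^\top=av^\top+va^\top.$$

By (9) and $\mathbb E\,vv^\top\preceq5\delta I$, for unit $e$,

$$\mathbb E\|a\|^2\langle v,e\rangle^2\le Cd\delta+C\Lambda^2,\qquad \mathbb E\|v\|^2\langle a,e\rangle^2\le C\Lambda^2,\qquad \mathbb E\|av^\top\|^4\le Cd^2\Lambda^2.$$

We use the following bound (Tropp, 2016, Theorem I). For independent centered $D\times D$ matrices $M_i$ with $D\ge2$,

$$\mathbb E\Big\|\sum_iM_i\Big\|\le C\sqrt{\mathsf v\log D}+C\log D\,\big(\mathbb E\max_i\|M_i\|^2\big)^{1/2},$$

where $\mathsf v=\max\{\|\sum_i\mathbb EM_iM_i^\top\|,\|\sum_i\mathbb EM_i^\top M_i\|\}$.

Take $M_i=a_iv_i^\top-\mathbb E\,av^\top$. Since $\Lambda^2\le d\delta$, we have $\mathsf v\le CNd\delta$. Also $\mathbb E\max_i\|M_i\|^2\le(N\,\mathbb E\|M_1\|^4)^{1/2}\le C\sqrt N\,d\Lambda$. Therefore

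$$\mathbb E\|\hat S(u+v)-\hat S(u)\|\le C\eta\big(\sqrt{\Lambda\delta}+\Lambda^{3/2}N^{-1/4}\big)\le C\varepsilon\eta.$$

The same argument applies to $(u',v')$.

**The middle comparison.** Let $Z$ be the $N\times q$ matrix with rows $(1,\zeta_i)$, in orthonormal coordinates on $F$, and put $M=Z^\top Z/N$. Define $M'$ in the same way from $\zeta'$. These matrices have the same mean, and their entries have variance at most $C\Lambda^2/N$. Bounding the operator norm by the Frobenius norm gives

$$\mathbb E\|M-M'\|\le Cq\Lambda/\sqrt N\le C\varepsilon^2\eta.$$

Let $G$ be the matrix with rows $g_i$, and fix an $N\times q$ matrix $O$ with orthonormal columns. By the polar decomposition, an orthogonal map of $\mathbb R^N$ depending only on $Z$ sends $Z$ to $\sqrt N\,OM^{1/2}$. Since $G$ is independent of $Z$, this map preserves its conditional law. The sample second moment of $u$ thus has the law of

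$$\begin{pmatrix}M&M^{1/2}O^\top G/\sqrt N\\ G^\top OM^{1/2}/\sqrt N&G^\top G/N\end{pmatrix}.$$

The same representation holds for $u'$ with $M'$ in place of $M$. Use the same $G$ in both. Since $\|M^{1/2}-M'^{1/2}\|\le\|M-M'\|^{1/2}$ and $\mathbb E\|O^\top G\|^2\le Cd$,

$$\mathbb E\|\hat S(u)-\hat S(u')\|\le C\varepsilon^2\eta+C\eta\sqrt{\varepsilon^2\eta}\le C\varepsilon\eta.$$

Glue the three couplings in (8). The two endpoints are both centered at $\Sigma_\pi$, so Lemma 5.3 follows. ∎

**Proof of Theorem 5.4.** The claims about rates are in Lemma 5.1. The filter $\pi^{\rm VAS}$ has rate at least $p$, so it also satisfies (2). Both filters have the same Gaussian reference in Lemma 5.3. Gluing their couplings proves the upper bound.

The first column of $\hat\Sigma_\pi-\Sigma_\pi$ contains the error of the sample mean. Its mean square is $\operatorname{Tr}\operatorname{Cov}_\pi(w)/N$. Since $P_{F^\perp}w=g+v$, for small $c$ we have

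$$\sqrt{\operatorname{Tr}\operatorname{Cov}_\pi(w)}\ge\sqrt{2d-q}-\sqrt{\mathbb E\|v\|^2}\ge\sqrt d.$$

This proves the lower bound. ∎

### A.4 Proof of Theorem 5.5

The filter $\pi_F$ has rate $p$, and $\mu_{\pi_F}$ is the law of $P_Fw+g$. Use the coupling of Lemma 5.2 independently in each row. The difference $V=W_\pi-W_{\pi_F}$ has rows $v_i$, so

$$\frac{\mathbb E\|V\|^2}{N}\le\|\mathbb E\,vv^\top\|+\mathbb E\Big\|\frac{V^\top V}{N}-\mathbb E\,vv^\top\Big\|_{\rm F}\le5\delta+\sqrt{\frac{\mathbb E\|v\|^4}{N}}.$$

By (6), $\mathbb E\|v\|^4\le C\log^2(e/p)$. This proves the first claim.

**Gradient descent.** Write $\mathcal L(H)=\ell(W\operatorname{diag}(H_v,H_l))$, where $\ell$ is the loss as a function of the $N\times2k$ embedding matrix. Constants in this part may depend on the parameters listed in the theorem.

Since $s$ is bounded, every softmax weight is at most $C/N$. Along a direction with rows $(a_i,b_i)$,

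$$|\dot s_{ij}|^2+|\ddot s_{ij}|\le C(\|a_i\|^2+\|b_j\|^2).$$

The first derivative of a log-sum-exp is the softmax mean of $\dot s$. Its second derivative is the softmax mean of $\ddot s$ plus the softmax variance of $\dot s$. Averaging over rows gives

$$\|\nabla\ell\|_{\rm F}\le C/\sqrt N,\qquad \|\nabla^2\ell\|\le C/N.$$

Put $\Delta=\|V\|/\sqrt N$ and $B=1+(\|W_\pi\|+\|W_{\pi_F}\|)/\sqrt N$. Both gradients have norm at most $CB$, so all iterates have norm at most $CB$. By the chain rule, the two losses satisfy

$$\|\nabla\mathcal L(H)-\nabla\mathcal L'(H')\|_{\rm F}\le C\Delta+CB^2\|H-H'\|_{\rm F}+CB\Delta\|H'\|_{\rm F}.$$

Induction gives $\|H_T-H'_T\|_{\rm F}\le CB^{2T}\Delta$. Each data matrix has independent sub-Gaussian rows and $d\le KN$, so every fixed moment of $B$ is bounded. The Cauchy–Schwarz inequality finishes the proof. ∎

**Sharpness.** Take a subspace $E\subseteq F_0^\perp$ of dimension $m$, and keep the half of the pool on which $\|P_Ew\|^2$ exceeds its median. For every unit $e\in E$,

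$$\mathbb E_\pi\langle w,e\rangle^2=1+\frac{\mathbb E|\chi_m^2-\operatorname{median}(\chi_m^2)|}{m}\ge1+\frac c{\sqrt m}.$$

A filter $\pi'$ that reads fewer than $m$ linear features leaves $\langle w,e\rangle$ standard Gaussian for some unit $e\in E$. Every coupling then has

$$\frac1N\mathbb E\|W_\pi-W_{\pi'}\|^2\ge\Big(\sqrt{1+c/\sqrt m}-1\Big)^2\ge\frac{c'}m.$$

### A.5 Proof of Proposition 5.6

Constants here may depend on $K$, $p$ and the spectral parameter $\omega$ below. The Poincaré inequality bounds every fixed moment of $\langle w,e\rangle$ for unit $e$, and hence of $\|w\|^2/N$. It also gives $\operatorname{Var}(w^\top Bw)\le Cd\|B\|^2$. Both filtered laws inherit these bounds, since their densities with respect to $\mu$ are at most $1/p$.

For each pair, let $U=\operatorname{diag}(x,y)\in\mathbb R^{2d\times2}$. Put

$$J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad M=\frac1N\sum_iU_iJU_i^\top.$$

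The upper right block of $\psi(M)$ is $\psi(\Gamma^\circ)$. By polarization, it suffices to compare $e^\top\psi(M)e$ for a deterministic unit vector $e$.

We have $\mathbb E\|Me\|^2\le C+Cd/N\le C$. Cutting off $\psi$ continuously outside $[-L,L]$ therefore changes $e^\top\psi(M)e$ by $O(1/L)$ in $L^1$. The functions $s\mapsto(s-\omega)^{-1}$ with $\omega\notin\mathbb R$ span a dense subspace of $C_0(\mathbb R)$. So it suffices to treat $R=(M-\omega I)^{-1}$ for a fixed nonreal $\omega$.

Remove one sample $U$, and let $R_0$ be the resulting resolvent. Put $h=U^\top R_0e$ and $T=U^\top R_0U/N$. The resolvent identity gives

$$e^\top Re=e^\top R_0e-\frac1Nh^\top(J+T)^{-1}h,\qquad (J+T)^{-1}=J-\frac1NJU^\top RUJ. \tag{10}$$

In particular, $\|(J+T)^{-1}\|\le C(1+\|w\|^2/N)$.

Condition on $R_0$ and let $\bar T=\mathbb E[T\mid R_0]$. Then $\mathbb E\|T-\bar T\|^2\le C/N$. By Markov's inequality, some realization has both $\|w\|^2\le CN$ and $\|T-\bar T\|\le CN^{-1/2}$. Thus $\|(J+\bar T)^{-1}\|\le C$ for large $N$.

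By Hölder's inequality, replacing $T$ by $\bar T$ changes the expectation of the first formula in (10) by $O(N^{-3/2})$. After this replacement, the expectation depends on the law of $w$ only through its second moments. These agree for $\pi$ and $\pi^{\rm VAS}$ by Lemma 5.1. Exchanging the $N$ samples one at a time therefore changes $\mathbb E\,e^\top Re$ by $O(N^{-1/2})$.

Finally, (10) gives $\mathbb E|e^\top(R-R_0)e|^2\le C/N^2$. By the Efron–Stein inequality, $e^\top Re$ has variance $O(1/N)$ under either filter. ∎

### A.6 Proof of Theorem 6.1

Constants here may depend on $K$, $p$ and the fixed latent law. Write $\Gamma=\Gamma_\pi$ and $\eta=\sqrt{d/N}$, and drop the task index.

**Step 1: Bounds for all filters.** Since $\mu_\pi\le\mu/p$, the mean and covariance of $\mu_\pi$ have bounded norm. We also have

$$\|\Gamma\|_{\rm F}\le C,\qquad \operatorname{Tr}\operatorname{Cov}_\pi(x)=d+O(\sqrt d),\qquad \operatorname{Var}_\pi\langle y,b\rangle\ge\|b\|^2/C. \tag{11}$$

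The first two bounds follow by Cauchy–Schwarz from $\mathbb E_\mu(x^\top By)^2\le C\|B\|_{\rm F}^2$ and $\operatorname{Var}_\mu\|x\|^2\le Cd$. The last holds because every unit projection of $y$ has density at most $C/p$.

By Lemma 5.3, $\hat\Gamma_\pi=\Gamma+E+o_P(\eta)$ in operator norm. Here $E$ is the sampling error of the cross-covariance for Gaussian data with the same covariance, so $\|E\|=O_P(\eta)$.

In regime (I), put $\mathcal V=\mathrm{span}(t)$ and $b=\hat b=t$. In regime (II), let $\mathcal V$ and $\hat{\mathcal V}$ be the top $r$ right singular spaces of $\Gamma$ and $\hat\Gamma_\pi$. We may assume $\beta\ne0$. Let $\hat b$ be the unit vector along $P_{\hat{\mathcal V}}t$, and put $b=P_{\mathcal V}\hat b$. Wedin's theorem gives $\|\hat b-b\|=O_P(\eta)$. In both regimes, $\beta$ is a positive multiple of $\hat\Gamma_\pi\hat b$.

Let $\Pi$ project onto the orthogonal complement of $c$, of $\Gamma\mathcal V$, and of the top $\lfloor\sqrt d\rfloor$ left singular vectors of $\Gamma$. By (11), $\|\Pi\Gamma\|\to0$. Hence

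$$\Pi\hat\Gamma_\pi\hat b=\Pi Eb+o_P(\eta).$$

Fix a deterministic $b_0\in\mathcal V$. In the Gaussian data, $\Pi x$ is uncorrelated with $\langle y,b_0\rangle$ and hence independent of it. Conditionally on the values $\langle y_i,b_0\rangle$, the vector $\Pi Eb_0$ is centered Gaussian. Its covariance is their sample variance times $\Pi\operatorname{Cov}_\pi(x)\Pi/N$. Since $\Pi$ has corank $O(\sqrt d)$, (11) gives

$$\|\Pi Eb_0\|^2=(1+o_P(1))\,\eta^2\operatorname{Var}_\pi\langle y,b_0\rangle. \tag{12}$$

As $\dim\mathcal V\le r$, polarization makes (12) uniform on $\mathcal V$, so it applies to $b$. Also $\langle c,\hat\Gamma_\pi\hat b\rangle=\langle c,\Gamma b\rangle+o_P(1)$. We conclude that

$$\mathrm{eff}(\pi)\le\frac{\operatorname{Cov}_\pi(X,\langle y,b\rangle)^2}{\operatorname{Var}_\pi\langle y,b\rangle}+o_P(1). \tag{13}$$

**Step 2: Equality for symmetric filters.** Suppose that $\pi$ depends only on $(X_j,Y_j)_{j\le r}$ and is invariant under changing the sign of any one pair. Suppose also that each $\mathbb E_\pi X_jY_j$ is bounded below by a positive constant. Then

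$$\Gamma=\sum_j\lambda_j\,\mathbb E_\pi[X_jY_j]\,c_jt_j^\top,$$

so the gap condition holds. In regime (II),

$$\|\beta-\hat\Gamma_\pi t\|\le\sigma_{r+1}(\hat\Gamma_\pi)\,\|t-P_{\hat{\mathcal V}}t\|=O_P(\eta^2)=o_P(\eta).$$

In regime (I), $\beta=\hat\Gamma_\pi t$. Since $\Gamma t$ is parallel to $c$, formula (12) holds with $\Pi=I-cc^\top$ and $b_0=t$. The angle is therefore acute with probability tending to one, and

$$\mathrm{eff}(\pi)=\frac{(\mathbb E_\pi XY)^2}{\mathbb E_\pi Y^2}+o_P(1). \tag{14}$$

For a constant filter, this gives $\rho^2$.

**Step 3: One modality.** Under a text-only filter, $X-\rho Y$ remains independent of $y$. The ratio in (13) is then at most $\rho^2\operatorname{Var}_\pi Y\le\rho^2m_p$. By (14), the score $Y^2$ attains this value.

Under an image-only filter, the conditional law of $y$ given $x$ is unchanged. Its mean is a linear map of $x$ onto $\mathrm{range}(G_l)$. Since $\operatorname{Cov}_\pi(x)$ is positive definite, the row space of $\Gamma$ is $\mathrm{range}(G_l)$. Thus $b=t+o_P(1)$. Moreover, $Y_j-\rho_jX_j$ is independent of $x$, so (13) gives

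$$\mathrm{eff}_j(\pi)\le\phi_j(\mathbb E_\pi X_j^2)+o_P(1),\qquad \phi_j(s)=\frac{\rho_j^2s^2}{\rho_j^2s+1-\rho_j^2}.$$

Here we used that $\phi_j$ is increasing. By (14), equality holds for every nonzero score $\sum_ja_jX_j^2$ with $a_j\ge0$. Since $\mathbb E_\pi X_j^2\le m_p$, this proves the image-only row.

For (a), thin the filter at random so that its rate is exactly $p$. The set of vectors $(\mathbb E_\pi X_j^2)_{j\le r}$ over filters of rate $p$ is convex, and it is compact by weak-* compactness. Each point is dominated coordinatewise by a Pareto-maximal point.

By separation, a Pareto-maximal point maximizes $\sum_ja_j\mathbb E_\pi X_j^2$ for some nonzero $a\ge0$. The score $\sum_ja_jX_j^2$ has no atoms, so the only maximizing filter keeps its upper $p$-fraction. This proves (a).

**Step 4: All filters.** Fix $b$. The ratio in (13) equals

$$\operatorname{Var}_\pi X-\operatorname{Var}_\pi(X-L),$$

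where $L$ is the regression multiple of $\langle y,b\rangle$.

Under $\mu$, write $L=hX+\tau Z$, where $\tau\ge0$ and $Z$ is standard Gaussian and independent of $X$. Every linear function of $y$ has correlation at most $\rho$ in absolute value with $X$. Hence

$$|h|\le\alpha\tau,\qquad \alpha=\rho/\sqrt{1-\rho^2}.$$

As a quadratic form in $(X,Z)$, the score $X^2-(X-L)^2$ has trace $1-(1-h)^2-\tau^2$ and determinant $-\tau^2$. It can therefore be written as $\theta U_1^2-\theta'U_2^2$, with $\theta,\theta'\ge0$ and $U_1,U_2$ independent standard Gaussians under $\mu$. The coefficients satisfy

$$\theta\theta'=\tau^2,\qquad(1-\theta)(1+\theta')=(1-h)^2. \tag{15}$$

For every constant $u$, the variable $(U_2-u)^2$ stochastically dominates $U_2^2$ under $\mu$. Taking $u=\mathbb E_\pi U_2$, we obtain

$$\operatorname{Var}_\pi X-\operatorname{Var}_\pi(X-L)\le\mathbb E_\pi\big[\theta U_1^2-\theta'(U_2-u)^2\big]\le\mathrm{Top}_p(\theta U_1^2-\theta'U_2^2). \tag{16}$$

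If $\theta=0$, the right side is nonpositive. Otherwise $0<\theta\le1$ by (15). Define

$$h_0(s)=1-\sqrt{(1-\theta)(1+s^2/\theta)}.$$

Then $h_0(0)>0$, while (15) gives $h_0(\tau)\le h\le\alpha\tau$. By continuity, $h_0(s)=\alpha s$ for some $s\in(0,\tau]$.

Put $\gamma=h_0(s)/\rho\in(0,1/\rho]$. Then $\gamma Y=h_0(s)X+sZ'$, with $Z'$ standard Gaussian and independent of $X$. By the trace and determinant formulas, $X^2-(X-\gamma Y)^2$ has eigenvalues $\theta$ and $-s^2/\theta\ge-\theta'$. It therefore stochastically dominates $\theta U_1^2-\theta'U_2^2$. So (16) is at most $\kappa_*$ for every $b$, and (13) gives the upper bound.

For attainment, a maximizer $\gamma_*$ exists by continuity. Taking $\gamma=\rho$ shows that $\kappa_*\ge\rho^2>0$, so $\gamma_*>0$. The corresponding threshold filter is symmetric and satisfies

$$2\gamma_*\mathbb E_\pi XY-\gamma_*^2\,\mathbb E_\pi Y^2=\kappa_*.$$

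Thus $\mathbb E_\pi XY>0$ and $(\mathbb E_\pi XY)^2/\mathbb E_\pi Y^2\ge\kappa_*$. By (14), this filter attains $\kappa_*$.

**Step 5: The ordering.** The first two inequalities follow from $m_p>1$.

For the third, take $\gamma=\rho m_p/(\rho^2m_p+1-\rho^2)\in(0,1/\rho)$. Under the filter with score $X^2$, the mean of $X^2-(X-\gamma Y)^2$ is $\kappa_{\rm image}$. That filter does not keep exactly the upper $p$-fraction of the latter score, which tends to $-\infty$ as $|Y|\to\infty$ for fixed $X$. Hence $\kappa_{\rm image}<\kappa_*$.

Finally, $\kappa_*\le m_p$ because each score in its definition is at most $X^2$, and

$$m_p-\kappa_{\rm image}=\frac{m_p(1-\rho^2)}{\rho^2m_p+1-\rho^2}<\frac{1-\rho^2}{\rho^2}.\qquad∎$$
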